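# Exponentially long paths in the modified standard embedding for linear multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified standard embedding computes a goal realizer by following the point of a shrinking feasible set that is nearest to a fixed starting point. We compare the Euclidean length of this path with the distance between its ends. The $m$ objectives and constraints are affine functions of $n$ variables, and the goal is strictly feasible. For $m,n\ge2$ and $\nu=\min\{m,n\}$, the worst ratio is $(2m/\nu)^{\Theta(\nu)}$. In particular, it is $2^{\Theta(m)}$ if $m<5n$.

For each bound on the ratios of the weights, we construct a single problem with unit normals whose path is exponentially long for all such weights and all starting points in the unit ball outside an exponentially thin cylinder. In contrast, weights adapted to the solution always give a ratio of at most $\sqrt\nu$, and this is sharp. The examples have very unbalanced coefficients, so the bounds concern $m$ and $n$, not the bit length.

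**Keywords:** Multiobjective optimization, pathfollowing methods, path length, lower bounds, extended formulations

## 1 Introduction

Let $f_1,\dots,f_l,g_1,\dots,g_s$ be affine functions on $\mathbb R^n$, and let a decision maker state a goal $\mu\in\mathbb R^l$ for

$$\text{(MOP)}\qquad \min\{(f_1(x),\dots,f_l(x))\mid g_j(x)\le0,\ j=1,\dots,s\}.$$

Put $m=l+s$, and write $c_1,\dots,c_m$ for the functions $f_k-\mu_k$ followed by the $g_j$. A *goal realizer* is a point at which all $c_i$ are nonpositive. The paper [S] computes one by following stationary points of the modified standard embedding

$$P(t):\quad \min\{\|x-x^0\|^2\mid t\,c_i(x)+(t-1)w_i\le0\ \ (i=1,\dots,m),\ \ \|x\|^2\le p\}$$

from $t=0$ to $t=1$. The *weights* $w_i>0$ are the numbers $f_k^0,g_j^0$ of [S]. With $\tau=(1-t)/t$, the affine constraints define the nested polyhedra

$$F(\tau)=\{x\mid c_i(x)\le\tau w_i,\ i=1,\dots,m\}.$$

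Our assumptions are:

**(A1)** Some $x$ satisfies $c_i(x)<0$ for all $i$.

**(A2)** $D:=\operatorname{dist}(x^0,F(0))>0$ and $\sqrt p>\|x^0\|+D$.

This is the most favourable situation for the method. The enlarged Mangasarian–Fromovitz condition of [S] holds, and the ball constraint is inactive along the path. The only stationary point is the projection $x(\tau)$ of $x^0$ onto $F(\tau)$. There are no turning points, and no jumps are needed.

Let $\ell$ be the Euclidean length of $\tau\mapsto x(\tau)$. Define $L(m,n)$ as the supremum of $\ell/D$ over all problems with at most $m$ affine functions on $\mathbb R^n$, all weights and all starting points, subject to (A1) and (A2). It is nondecreasing in $m$ and $n$.

Under regularity assumptions and a constraint qualification, [S, Theorems 3.3 and 3.5] prove that a path to a goal realizer exists. Regularity is obtained by a generic choice of parameters [S, Corollaries 3.9 and 3.11]. These statements are qualitative, and we ask how far they can be made quantitative.

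**Question 1:** How large is $L(m,n)$?

**Question 2:** Can the starting point, the weights or the auxiliary objective be chosen so that the path is short?

Parametric linear and convex quadratic programs can have exponentially many *segments* [2], [8], [11], [12]. For linear programs, the choice of the auxiliary objective need not help [4]. These results count segments and do not bound $\ell/D$ from below. Indeed, the squared lengths of our segments sum to at most $D^2$ (Lemma 2.4).

Concerning *length*, Torralba [14] and Bolte and Pauwels [5] constructed convex functions in the plane with infinitely long Tikhonov paths. A planar zigzag for nearest points in nested convex sets appears in [6]. With $m$ inequalities, such a zigzag gives the ratio $\sqrt m$ (Example 4.1). We know of no better published lower bound.

Theorem 3.1 answers Question 1 up to a constant factor in the exponent. Theorems 3.2 and 3.3 address Question 2.

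The new ingredient is Proposition 3.4, which encodes $N$ steps of a zigzag, each on its own parameter scale, by $O(\log N)$ inequalities. Widely separated scales were used in [1] to obtain central paths of exponential total curvature. Reusing one linear system for several congruent pieces is the idea behind the reflection constructions of [3] and [10]. A reflection reverses the order of the scales. We use translated copies instead, and evaluate the shared system at an intermediate scale.

## 2 Theoretical Background

A stationary point $x$ of a $C^1$ function $\varphi$ on a convex set $F$ satisfies

$$x\in F,\qquad \nabla\varphi(x)^T(x'-x)\ge0\quad\text{for all }x'\in F.\tag{2.1}$$

We denote the Hausdorff distance by $d_H$ and the all-ones vector by $\mathbf 1$. Inequalities between vectors are componentwise.

**Remark 2.1** Condition (2.1) passes to the limit if the points converge, the compact convex sets converge in $d_H$, and the gradients converge locally uniformly. To see this, approximate $x'$ by points of the converging sets. In particular, projections of a fixed point converge.

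**Theorem 2.2** (Hoffman [9]). *For every matrix $B$ there is a constant $H$ such that, whenever $Q=\{z\mid Bz\le b\}$ is nonempty, $\operatorname{dist}(z,Q)\le H\|(Bz-b)^+\|$ for all $z$.*

**Theorem 2.3** (cf. [3], [7], [10]). *A regular $K$-gon centred at the origin is a linear image of a polytope described by $O(\log K)$ inequalities in $O(\log K)$ variables.*

The next lemma uses only standard arguments.

**Lemma 2.4** *Assume (A1) and (A2). The path is piecewise affine in $\tau$, with at most $\sum_{i=1}^{\nu}\binom mi$ nonconstant segments, where $\nu=\min\{m,n\}$. If it has $N$ segments, then $\ell\le\sqrt N\,D$.*

*Proof.* By Carathéodory's theorem, $x^0-x(\tau)$ is a nonnegative combination of linearly independent gradients of active constraints. Fix their index set $I$. The active equations then determine the point and its multipliers as affine functions of $\tau$. Feasibility and nonnegativity hold on an interval. These intervals cover $[0,\infty)$, and $I=\emptyset$ gives the constant point $x^0$. This proves the first claim.

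If $\tau'<\tau$, then $x(\tau')\in F(\tau)$, and (2.1) gives

$$\|x(\tau')-x(\tau)\|^2\le\|x(\tau')-x^0\|^2-\|x(\tau)-x^0\|^2 .$$

Hence the squared lengths of the segments sum to at most $D^2$. The Cauchy–Schwarz inequality completes the proof. □

## 3 The length of the path

The first theorem determines the order of $\log L(m,n)$.

**Theorem 3.1** *Let $m,n\ge2$ and $\nu=\min\{m,n\}$. Then*

$$(2m/\nu)^{\nu/200}\le L(m,n)\le(\mathrm e\,m/\nu)^{\nu/2}.$$

*If $m<5n$, then also $2^{m/20-3}\le L(m,n)\le2^{m/2}$.*

In the second theorem the problem is fixed first, and the parameters of the embedding are chosen afterwards.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. For every integer $\beta\ge1$ and every $\kappa\ge1$ there is a linear problem with $m,n\le C\beta$ that satisfies (A1), has $\|\nabla c_i\|=1$ for all $i$, has $F(0)$ in the unit ball, and for which the following holds.*

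*Choose any $p\ge1$ and any weights with $w_i\le\kappa w_1$. Replace the objective of $P(t)$ by any function $\varphi$ with a $1$-Lipschitz gradient and*

$$\|\nabla\varphi(0)\|\le1,\qquad \|(\partial_1\varphi(0),\partial_2\varphi(0))\|\ge2^{-\beta}.\tag{3.1}$$

*Then the $x$-component of every continuous path of stationary points from $t=0$ to $t=1$ has length at least $2^\beta$.*

For $\varphi=\frac12\|x-x^0\|^2$, condition (3.1) admits every $x^0$ in the unit ball with $(x^0_1)^2+(x^0_2)^2\ge4^{-\beta}$, and then $D\le2$. The excluded fraction of the ball is $1-(1-4^{-\beta})^{n/2}\le n4^{-\beta}/2$.

Some restriction on the weights is necessary, as the third theorem shows.

**Theorem 3.3** *Assume (A1) and (A2), and let $\nu=\min\{m,n\}$. There are pairwise distinct weights, depending on the problem and on $x^0$, for which the path has at most $\nu$ segments and $\ell\le\sqrt\nu\,D$. For no pair $(m,n)$ can the factor $\sqrt\nu$ be decreased.*

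We prepare the lower bounds with two propositions. Fix integers $q,k\ge2$ and $d\ge0$, and a positive multiple $r$ of $q$. Put $N=rk^d$. Number the coordinates of $\mathbb R^q$ by $0,\dots,q-1$, and define $u^0,u^1,\ldots\in\mathbb R^q$ by

$$u^j_i=\begin{cases}2j+1&\text{if } i\equiv j \pmod q,\\ 2j&\text{otherwise.}\end{cases}$$

Then $u^{j+1}\ge u^j+\mathbf 1$ and $u^{j+N}=u^j+2N\mathbf 1$.

**Proposition 3.4** *Let $\sigma>0$. There are numbers $1=v_0>v_1>\dots>v_{N-1}>0$ and a system $S_d$ of $qr+(q+2)kd$ homogeneous linear inequalities in*

$$X=(h,u,v)\in\mathbb R\times\mathbb R^q\times\mathbb R,\qquad Y\in\mathbb R^{(q+2)d},$$

*with the following properties.*

*(i) For each $j<N$, the point $X_j=(1,u^j,v_j)$ extends to a solution.*

*(ii) Every solution satisfies*

$$u-hu^j+\frac{\sigma v}{v_j}\mathbf 1\ge0\qquad(0\le j<N).\tag{3.2}$$

*(iii) If the inequalities are written as "linear form $\ge0$", all coefficients of $v$ are nonnegative.*

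*Proof.* We use induction on $d$. For $d=0$, take $v_j=\gamma^j$ with $0<\gamma<1$, and let $S_0$ be (3.2). At $X_i$, its $j$-th left-hand side is $u^i-u^j+\sigma\gamma^{i-j}\mathbf 1$. This is nonnegative for $i\ge j$, and also for $i<j$ if $\gamma$ is small.

Now let $S_d$ be given, and let $\mathcal C$ be the convex cone defined by (3.2).

*Step 1: a subcone with few inequalities.* Let $\mathcal C_0$ be defined by the $q+2$ inequalities

$$h+\varepsilon v\ge0,\qquad \varepsilon h+v\ge0,\qquad u-h\left(u^N-\tfrac12\mathbf 1\right)+\frac{\sigma v}2\mathbf 1\ge0.\tag{3.3}$$

Subtract the last left-hand side from that of (3.2). Coordinate $i$ of the difference is

$$\left(u^N_i-\tfrac12-u^j_i\right)h+\sigma\left(\frac1{v_j}-\frac12\right)v .$$

Both coefficients are positive. Fix $\varepsilon>0$ so small that each of these finitely many forms is a nonnegative combination of $h+\varepsilon v$ and $\varepsilon h+v$. Then $\mathcal C_0\subseteq\mathcal C$. Moreover, all inequalities in (3.3) are strict at the points

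$$(0,0,1)\qquad\text{and}\qquad(1,u^j,0),\quad j\ge N.\tag{3.4}$$

*Step 2: the new system.* For a new small number $\gamma>0$ and $a=0,\dots,k-1$, put

$$T_a(h,u,v)=(h,\ u-2aNh\mathbf 1,\ \gamma^{-2a}v),\qquad v_{aN+j}=\gamma^{2a}v_j\quad(0\le j<N).$$

The extended sequence decreases strictly if $\gamma^2<v_{N-1}$. The system $S_{d+1}$ has the main variable $X$ and the auxiliary variables $(X',Y)$. It reads

$$(X',Y)\text{ solves }S_d,\qquad T_aX-\gamma^{-a}X'\in\mathcal C_0\quad(a=0,\dots,k-1).\tag{3.5}$$

We have added $q+2$ variables and $(q+2)k$ inequalities. Property (iii) follows from (3.3).

*Step 3: property (ii).* For a solution of (3.5), the induction hypothesis gives $X'\in\mathcal C$. Hence $T_aX\in\mathcal C+\mathcal C_0\subseteq\mathcal C$. This is (3.2) for the indices $aN,\dots,aN+N-1$.

*Step 4: property (i).* Let $X=X_{a'N+j}$ with $0\le a'<k$ and $0\le j<N$. Choose $X'=\gamma^{a'}X_j$, which extends to a solution of $S_d$ by homogeneity. With $b=a'-a$ we obtain

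$$T_aX-\gamma^{-a}X'=(1,\ u^j+2bN\mathbf 1,\ \gamma^{2b}v_j)-\gamma^{b}(1,u^j,v_j).$$

There are three cases.

- If $b=0$, this vector is zero.
- If $b>0$, it tends to $(1,u^{j+bN},0)$ as $\gamma\to0$.
- If $b<0$, its quotient by $\gamma^{2b}v_j$ tends to $(0,0,1)$.

By (3.4), both limits are interior points of $\mathcal C_0$, and this cone does not depend on the new $\gamma$. There are finitely many triples $(a,a',j)$, so one sufficiently small $\gamma$ works for all of them. □

Next we turn this system into an embedding. Consider a fixed system of $m_0$ affine inequalities in $(\xi,u,z)\in\mathbb R^2\times\mathbb R^q\times\mathbb R^{n_0}$. Let $Z(u)$ be the set of those $\xi$ for which it has a solution $z$. We require:

**(B)** $Z(u')\subseteq Z(u)$ whenever $u'\ge u$, and the sets $Z_j:=Z(u^j)$, $0\le j<N$, are nonempty and bounded.

**Proposition 3.5** *Assume (B), let $\kappa\ge1$ and $\eta>0$, and put*

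$$n=n_0+q+3+(q+2)d,\qquad m=n+m_0+qr+(q+2)kd.$$

*There are at most $m$ affine functions $c_i$ on $\mathbb R^n$ with unit gradients that satisfy (A1), and numbers $\tau_0>\dots>\tau_{N-1}>0$, such that*

$$d_H\big(F(\tau_j),Z_j\times\{0\}\big)\le\eta\quad(0\le j<N),\qquad d_H\big(F(0),Z_{N-1}\times\{0\}\big)\le\eta$$

*whenever $w_1=1$ and $0\le w_i\le\kappa$ for all $i$.*

*Proof.* Put $\kappa'=\kappa+4$. By Theorem 2.2 we can choose $\sigma>0$ so that every point of $Z(u^j-\sigma\kappa'\mathbf 1)$ is within $\eta/4$ of $Z_j$, for all $j<N$.

Take the system $S_d$ for this $\sigma$, set $h=1$, and join it to the system defining $Z$. Write $y=(u,Y,z)\in\mathbb R^{n-3}$. By Proposition 3.4(i), every $\xi\in Z_j$ extends to a solution $(\xi,y,v_j)$. Each $Z_j$ is the convex hull of finitely many points, so all these $y$ can be chosen in one simplex. Add the $n-2$ inequalities of this simplex and the inequality $v\ge0$. Rescale $y$ so that $\|y\|\le\eta/4$ on the simplex.

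By Proposition 3.4(iii), the resulting inequalities have the form

$$\alpha_i(\xi,y)\le b_iv\qquad(i=2,\dots,m),$$

with $\alpha_i$ affine and $b_i\ge0$. We discard any in which no variable occurs. Let $Q(v)$ be the set of solutions $(\xi,y)$. By construction, Proposition 3.4(ii) and (B), we have:

(a) every $\xi\in Z_j$ extends to a point of $Q(v_j)\subseteq Q(\kappa'v_j)$;

(b) every point of $Q(\kappa'v_j)$ is within $\eta/2$ of $Z_j\times\{0\}$.

For a small $\theta>0$, put $\tau_j=\theta v_j$ and $x=(\xi,y,x_n)$. Define

$$c_1(x)=x_n-2\tau_{N-1},\qquad c_i(x)=\frac{\alpha_i(\xi,y)-b_ix_n/\theta}{\big(\|\nabla\alpha_i\|^2+b_i^2/\theta^2\big)^{1/2}}-\tau_{N-1}\quad(i\ge2).$$

All gradients have norm one.

If $(\xi,y)\in Q(v_j)$, then $(\xi,y,\tau_j)\in F(\tau_j)$. For $j=N-1$, all $c_i$ are negative at this point, which proves (A1). By (a), every point of $Z_j\times\{0\}$ is within $\eta/4+\theta$ of $F(\tau_j)$. For $j=N-1$ it is also within this distance of $F(0)$.

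Conversely, let $x\in F(\tau_j)$. The first constraint gives $x_n\le3\tau_j$. The constraint coming from $v\ge0$ gives $x_n\ge-(\kappa+1)\tau_j$. For $i\ge2$ we obtain

$$\alpha_i(\xi,y)\le\frac{b_ix_n}{\theta}+\Big(\|\nabla\alpha_i\|+\frac{b_i}{\theta}\Big)(\kappa+1)\tau_j\le b_i\kappa'v_j+(\kappa+1)\theta\|\nabla\alpha_i\| .$$

By Theorem 2.2, $(\xi,y)$ is within $O(\theta)$ of $Q(\kappa'v_j)$, with a constant independent of $x$, $w$ and $\theta$. By (b), $x$ is within $\eta/2+O(\theta)$ of $Z_j\times\{0\}$. Since $F(0)\subseteq F(\tau_{N-1})$, a small $\theta$ gives all the assertions. □

These functions come from a problem (MOP) with $f_1(x)=x_n$ and $\mu_1=2\tau_{N-1}$. Each remaining $c_i$ may be read either as a constraint or as a further objective with goal $0$. The normalization $w_1=1$ is harmless, because a common factor in the weights only reparametrizes the path.

**Proof of Theorem 3.1.** The upper bounds follow from Lemma 2.4, since $\sum_{i\le\nu}\binom mi\le\min\{2^m,(\mathrm em/\nu)^\nu\}$.

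For the lower bounds we first show that

$$L\big(4(k+1)a+4,\ 4a+1\big)\ge\tfrac12k^{a/2}\qquad\text{for all integers }k\ge2,\ a\ge1.\tag{3.6}$$

Take $q=2$, $r=2k$ and $d=a-1$, so that $N=2k^a$. Put $R=\sqrt{2N}$ and

$$Z(u)=\{\xi\mid R\xi_2+\xi_1\ge R^2+u_0,\ \ R\xi_2-\xi_1\ge R^2+u_1,\ \ \xi_2\le2R\}.$$

Here $m_0=3$ and $n_0=0$, which gives the sizes in (3.6). For $j<N$, the set $Z_j$ is a triangle with lowest vertex

$$\xi^j=\Big(\frac{(-1)^j}2,\ R+\frac{2j+1/2}{R}\Big),\qquad R\le\|\xi^j\|\le2R.$$

So (B) holds. The vector $\xi^j$ is a nonnegative combination of the inner normals $(1,R)$ and $(-1,R)$. Hence it is the projection of the origin onto $Z_j$. The polygonal line $0,\xi^0,\dots,\xi^{N-1}$ has length at least $N$.

Apply Proposition 3.5 with any admissible positive weights, take $x^0=0$, and let $\eta\to0$. By Remark 2.1, $x(\tau_j)\to(\xi^j,0)$ and $D\to\|\xi^{N-1}\|$. Thus the supremum of $\ell/D$ is at least $N/(2R)=\frac12k^{a/2}$. This proves (3.6).

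Suppose $\nu\ge100$. Choose $a=\lfloor\nu/25\rfloor$ and $k=\lfloor4m/\nu\rfloor\ge4$. Then $4a+1\le n$ and $4(k+1)a+4\le\frac45m+4\le m$. Also $a-1\ge\nu/50$. Therefore

$$L(m,n)\ge k^{(a-1)/2}\ge(2m/\nu)^{\nu/100}.$$

If $2\le\nu<100$, Example 4.1 gives $L(m,n)\ge\sqrt m\ge(2m/\nu)^{\nu/200}$.

Finally let $m<5n$. If $m\ge24$, use (3.6) with $k=4$ and $a=\lfloor(m-4)/20\rfloor$. Then $4a+1\le n$, and $L(m,n)\ge2^{a-1}\ge2^{m/20-3}$. If $m<24$, the bound $L(m,n)\ge1$ suffices. □

**Proof of Theorem 3.2.** Put

$$q=r=3,\quad k=4,\quad d=2\beta+5,\quad N=3\cdot4^d,\quad K=2^{d+3},\quad\delta=2^{-\beta-1}.$$

*Step 1: the planar sets.* For $i=0,1,2$, let $\Pi_i$ be the regular $K$-gon centred at the origin with circumradius $\delta$ and vertices at the angles $2\pi(a+i/3)/K$, $a\in\mathbb Z$. Define

$$Z(u)=\bigcap_{i=0}^2\Big(1-\frac{5u_i}{K^2}\Big)\Pi_i\quad\text{if }u\le2N\mathbf 1,$$

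and $Z(u)=\emptyset$ otherwise. The factors exceed $1/2$, because $10N/K^2=30/64$. Condition (B) holds.

Multiplying the right-hand sides in Theorem 2.3 by these factors gives a description of $Z$ with $m_0,n_0=O(d)$. So Proposition 3.5 applies with $m,n=O(\beta)$, independently of $\kappa$ and $\eta$.

Let $\rho_j=1-5(2j+1)/K^2\in[\frac12,1]$. At $u=u^j$, one factor equals $\rho_j$ and the other two equal $\rho_j+5/K^2\le1$. Since $1-\cos(\pi/K)\le5/K^2$, the two larger polygons have inradius at least $\rho_j\delta$. Hence

$$Z_j=\rho_j\,\Pi_{j\bmod3}.$$

*Step 2: stationary points in the plane.* Let $\varphi$ be as in the theorem, and let $(\xi^j,0)$ satisfy (2.1) on $Z_j\times\{0\}$ for each $j<N$. We claim that

$$\sum_{j=0}^{N-2}\|\xi^{j+1}-\xi^j\|\ge2^{\beta+1}.\tag{3.7}$$

We use the following elementary estimate. If two plane vectors $y,y'$ have norms at least $\delta/2$ and enclose an angle of at least $2\pi/(3K)$, then

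$$\|y-y'\|\ge\delta\sin\frac{\pi}{3K}\ge\frac\delta K.\tag{3.8}$$

The field $\psi(\xi)=(\partial_1\varphi,\partial_2\varphi)(\xi,0)$ is $1$-Lipschitz. By (3.1), $\|\psi\|\ge\delta$ on every $Z_j$. So $\xi^j$ is either a vertex of $Z_j$ or a relative interior point of an edge. In the second case, $-\psi(\xi^j)$ is an outer normal of that edge.

Among three consecutive indices, two points are of the same kind, and they belong to different polygons $\Pi_i$.

- If both are vertices, (3.8) applies to the points themselves.
- If both lie inside edges, (3.8) applies to their images under $\psi$.

In either case the two points are at least $\delta/K$ apart. Summing over $N/3$ disjoint triples gives the lower bound $4^d\delta/K=2^{\beta+1}$. This proves (3.7).

*Step 3: passage to the embedding.* We claim that for some $\eta\le1/2$, the problem from Proposition 3.5 satisfies

$$\sum_{j=0}^{N-2}\|\bar x^{j+1}-\bar x^j\|\ge2^\beta\tag{3.9}$$

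for all weights allowed there, all $\varphi$ as in the theorem, and all points $\bar x^j$ satisfying (2.1) on $F(\tau_j)$.

Otherwise, take counterexamples with $\eta\to0$. The dimension is fixed and the points are bounded. By the Arzelà–Ascoli theorem, we may assume that the points converge and that the gradients converge locally uniformly. The limit gradient is $1$-Lipschitz and satisfies (3.1). Remark 2.1 now yields a contradiction to (3.7).

Fix such an $\eta$. The sets $F(\tau_j)$ and $F(0)$ lie in the open unit ball, so the constraint $\|x\|^2\le p$ does not change them. A continuous path from $t=0$ to $t=1$ first reaches the levels $\tau_0,\tau_1,\dots$ in this order. Its length is therefore at least $2^\beta$, by (3.9). □

The same example applies to quadratically regularized linear programs.

**Corollary 3.6** *For every integer $\beta\ge1$ there is a polytope $P$ with $O(\beta)$ facets in the unit ball of $\mathbb R^n$, $n=O(\beta)$, such that the curve*

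$$\lambda\longmapsto\operatorname*{argmin}_{x\in P}\big(\lambda x_n+\|x-x^0\|^2\big),\qquad\lambda\ge0,$$

*has length at least $2^\beta$ whenever $\|x^0\|\le1$ and $(x_1^0)^2+(x_2^0)^2\ge4^{-\beta}$.*

*Proof.* Inequality (3.9) allows $w=(1,0,\dots,0)$. Put $P=F(\tau_0)$, so that $F(\tau_j)=P\cap\{c_1\le\tau_j\}$. The projection $\bar x^j$ of $x^0$ onto this set lies on the curve, with $\lambda$ a multiplier of the last constraint.

If $\bar x^{j+1}\ne\bar x^j$, then $\bar x^j\notin F(\tau_{j+1})$, and so $\bar x^{j+1}_n<\bar x^j_n$. The last coordinate is nonincreasing along the curve. Hence the curve visits these points in order, and (3.9) applies. □

**Proof of Theorem 3.3.** We construct weights for which constraints only enter the active set. The $n$-step vectors of [13] have the same effect for special classes of complementarity problems.

Let $x^*=x(0)$, $a_i=\nabla c_i$ and $y=x^0-x^*$. Write $y$ as a positive combination of $r\le\nu$ linearly independent gradients of constraints active at $x^*$.

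Within their span, take the largest ball about $y$ contained in their cone. It touches a facet at the orthogonal projection of $y$ onto the span of that facet. This point lies in no other facet, because a ball has only one tangent hyperplane at each boundary point. We repeat the argument within the facet. After renumbering, the projection $y^j$ of $y$ onto $\operatorname{span}\{a_1,\dots,a_j\}$ is a positive combination of $a_1,\dots,a_j$, for each $j\le r$.

Put $y^0=0$ and $z^j=x^0-y^j$. For $i\le j$ we have $c_i(z^j)=a_i^T(y-y^j)=0$. So $z^j$ is the projection of $x^0$ onto $\{c_1,\dots,c_j\le0\}$. For $j<r$ we have $z^{j+1}\ne z^j$, and hence $c_{j+1}(z^j)>0$.

We now choose $w_1,\dots,w_j$ inductively so that the path $x^{(j)}(\tau)$ for the first $j$ constraints has at most $j$ segments, with all $j$ constraints active for small $\tau$. For $j=0$ the path is constant.

The path $x^{(j)}$ is Lipschitz in $\tau$. So for large $w_{j+1}$, the function

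$$\tau\longmapsto c_{j+1}\big(x^{(j)}(\tau)\big)-\tau w_{j+1}$$

decreases strictly and has a zero $\bar\tau>0$, which is as small as we wish. For $\tau\ge\bar\tau$ the new constraint does not change the path.

All $j+1$ constraints are active at $(x^{(j)}(\bar\tau),\bar\tau)$ and at $(z^{j+1},0)$. At both points, $x^0-x$ lies in the cone generated by $a_1,\dots,a_{j+1}$. Affine interpolation preserves these two properties, so it gives $x^{(j+1)}$ on $[0,\bar\tau]$. This completes the induction.

Every remaining constraint holds at $x^{(r)}(0)=x^*$. By the Lipschitz property, it holds along the whole path if its weight is large enough. All weights can be taken distinct, and Lemma 2.4 gives $\ell\le\sqrt\nu\,D$. Sharpness is shown in Example 4.2. □

**Remark 3.7**

(i) Theorem 3.2 covers a set of parameters $(x^0,w,p)$ with nonempty interior. A generic choice, as in [S, Corollary 3.11], therefore does not exclude long paths.

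(ii) The weights in Theorem 3.3 are constructed from the goal realizer $x^*$. The theorem does not give a faster way of finding $x^*$.

(iii) We claim no lower bound in terms of bit length. The individual oscillations are exponentially small relative to the diameter of the planar sets, so we also claim none for methods that follow the path only roughly.

(iv) The best constants in the exponents of Theorem 3.1 remain open.

## 4 Illustrating Examples

**Example 4.1** This version of the planar zigzag (cf. [5], [6], [14]) shows that $L(m,2)\ge\sqrt m$. It spends one inequality on each step.

Let $z^1,\dots,z^m\in\mathbb R^2$ have norms $\|z^j\|=\sqrt j$. Let the polar angle change from $z^j$ to $z^{j+1}$ by $(-1)^j\vartheta_j$, where $\vartheta_j=\arccos\sqrt{j/(j+1)}$. Then $\|z^{j+1}-z^j\|=1$.

The $\vartheta_j$ decrease, so for $j>i$ the angle between $z^i$ and $z^j$ is at most $\vartheta_i$. Hence $(z^i)^Tz^j\ge i$ for all $j\ge i$. Take

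$$c_i(x)=i-(z^i)^Tx,\qquad w_i=\omega^i,\qquad x^0=0.$$

The point $2z^m$ verifies (A1). Moreover $x(0)=z^m$, so $D=\sqrt m$.

For large $\omega$ and $\tau=\omega^{-j-1/2}$, the point $z^j$ lies in $F(\tau)$. Thus $\|x(\tau)\|^2\le j$, while feasibility gives $(z^j)^Tx(\tau)\ge j-\omega^{-1/2}$. It follows that $\|x(\tau)-z^j\|^2\le2\omega^{-1/2}$. Therefore $\liminf_{\omega\to\infty}\ell\ge m$.

**Example 4.2** Here no choice of weights gives a ratio much below $\sqrt\nu$. Let $B>1$, $x^0=0\in\mathbb R^\nu$, and

$$c_1(x)=1-x_1,\qquad c_i(x)=(1-x_i)-B(1-x_{i-1})\quad(2\le i\le\nu).$$

The system is triangular, so (A1) holds. For arbitrary weights, put $W_1=w_1$ and $W_i=BW_{i-1}+w_i$.

Every $x\in F(\tau)$ satisfies $x_i\ge1-\tau W_i$. The point with coordinates $\max\{0,1-\tau W_i\}$ is feasible, and hence equals $x(\tau)$. In particular, $D=\sqrt\nu$.

Put $1/W_{\nu+1}=0$. On the interval $[1/W_{i+1},1/W_i]$, coordinate $i$ changes by at least $1-1/B$. These intervals have disjoint interiors, so

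$$\ell\ge(1-1/B)\,\nu=(1-1/B)\sqrt\nu\,D$$

for all weights. Unused variables and constant constraints $c_i\equiv-1$ extend the example to any $(m,n)$ with $\min\{m,n\}=\nu$. Letting $B\to\infty$ proves the sharpness claimed in Theorem 3.3.
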